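# Coded Computation of the Task Relationship Matrix in Hierarchical Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical multi-task learning (MTL) system of Hu, Li, Cheng and Wu, $K$ users reach a server through $H$ relays, and every relay recovers all intermediate values (IVs) in order to perform the global update. In the algorithm motivating that system, the nonlinear step is the update of the task relationship matrix, which needs only the Gram matrix of the IVs. We study the load of computing this Gram matrix exactly, with one uplink round, over any finite field.

For every topology in which some two users share no relay, the optimal uplink load lies between $\beta$ and $\rho\beta$ as the model dimension tends to infinity, and the downlink load vanishes. Here $K-\beta$ is the vertex connectivity of the graph joining users that share a relay, and $\rho$ is the fractional number of relays needed to cover the users. On symmetric networks with user connectivity $r<H/2$, our upper and lower bounds agree asymptotically as $r/H\to1/2$. With $H=2r+1$ and $K=\binom Hr$, the optimal load is $\log_2K+\frac12\log_2\log_2K+O(1)$, whereas full recovery costs more than $K/2$. On this network a polylogarithmic load is attainable at dimension $K^{2+\varepsilon}$ and impossible at dimension $K^{2-\varepsilon}$.

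## I. Introduction

Distributed MTL trains one model per user and couples the models through a task relationship matrix, which is itself learned [3], [4]. Hu, Li, Cheng and Wu [1] considered this problem with a layer of relays between the users and the server. A user may be heard by several relays, and their scheme uses this overlap as side information. Every relay decodes every IV. Under that requirement the scheme is optimal on symmetric networks, with loads of order $K$ when each user reaches at most half of the relays.

Full recovery makes it possible to evaluate any nonlinear update. However, the relationship update $\mathbf\Omega=(\mathbf W^T\mathbf W)^{1/2}$ quoted in [1] uses only inner products. If two users share a relay, that relay can report their inner product in one symbol. If they share none, we call them *separated*. Their inner product may then appear to require uploading both vectors, and in the symmetric networks above every user belongs to a separated pair.

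We show that the cost is governed by the number of users separated from a *single* user, which can be exponentially smaller than $K$. The contributions are as follows.

- We give a zero-error scheme for every topology. Its uplink load tends to $\rho\beta$ as the model dimension grows, and $\beta$ is at most twice the largest number of users separated from one user. The IVs are encoded along a polynomial family of orthogonal representations of the network. The server finds the missing inner products by differentiating the received polynomial.
- We prove a lower bound for arbitrary encoders with one uplink round. It survives a constant error probability and an unlimited downlink. The scheme is within a factor $\rho$ of this bound on every topology. The ratio tends to one on symmetric networks with $H>2r$ and $r/H\to1/2$.
- The first scheme uses exponentially long blocks. For $H\le K$, we give a second scheme that needs only dimension $K^{2+\varepsilon}$ and has load at most $\rho\beta^2\operatorname{polylog}K$. The exponent 2 in the dimension cannot be lowered.

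These results concern the relationship update. They extend to a complete training iteration when the remaining linear step is diagonal plus low rank (Remark 2). A general linear step is a separate problem, which we do not treat.

*Related Works:* Cheng *et al.* [2] attain the lower bounds of [1] on a larger class of placements. They retain full recovery and give the relationship matrix as an example of a nonlinear update. The optimal uplink load for full recovery is the value of the omniscience linear program [6], [7]. All such schemes are subject to the lower bound of [1], recalled in (2) below.

Malak [8] computes inner products of two correlated sources from sums and locally computed quadratic corrections. We use the same kind of correction, but our gain requires no correlation. Ordentlich and Polyanskiy [9] study lossy compression for inner products. Covering approaches to pairwise computations [10] store each required pair at a common worker, whereas our topology is given. Our uplink is an instance of simultaneous messages with overlapping inputs [11]. We know of no earlier bounds for the Gram matrix under a general overlap pattern.

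Several ingredients are borrowed. The link between orthogonal representations and connectivity is due to Lovász, Saks and Schrijver [12]; see also [13]. We interpolate data as in Lagrange coded computing [15], and we control the growth of polynomial spaces as in asymptotic interference alignment [14]. We also use gradient-coding aggregation [16], the anticommuting matrices familiar from orthogonal space-time codes [17], and local decoding of Reed–Muller codes [18]. The new step is to vary the orthogonal representation and decode from its derivatives.

Section II defines the problem, and Section III gives an example. Section IV presents the scheme and the bounds, which Section V evaluates. Section VI concludes. The remaining proofs are in the appendices.

*Notations:* We write $[a]=\{1,\dots,a\}$. Vectors are columns, $\mathbb 1[\cdot]$ is an indicator, and $\partial_e$ is the formal derivative with respect to $x_e$.

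## II. System Model and Problem Definition

### A. Preliminary: The Relationship Update

Let $\mathbf V=[v_1,\dots,v_K]$ collect the IVs. For the regularizer $\lambda_1\operatorname{tr}(\mathbf W\mathbf\Omega\mathbf W^T)+\lambda_2\|\mathbf W\|_F^2$ with $\lambda_2>0$, the MOCHA update described in [1] reads
$$
\mathbf W=\mathbf V\mathbf M,\qquad \mathbf M=\tfrac12(\lambda_1\mathbf\Omega+\lambda_2I)^{-1},\qquad 
\mathbf\Omega^{\rm new}=(\mathbf M^T\mathbf V^T\mathbf V\mathbf M)^{1/2}.
$$
Given the current $\mathbf\Omega$, the new relationship matrix and the Gram matrix $\mathbf V^T\mathbf V$ determine each other. We take the Gram matrix as the target. We work over a finite field and return to real inner products in Remark 1.

### B. System Model

*1) Network Topology:* Relay $i\in[H]$ hears the users in $\mathcal N_i\subseteq[K]$. Let $\Gamma(k)\ne\emptyset$ be the set of relays hearing user $k$, and let $\Gamma(P)=\bigcup_{k\in P}\Gamma(k)$.

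**Definition 1 (Separation Graph).** Users $j,k$ are *separated* if $\Gamma(j)\cap\Gamma(k)=\emptyset$. The separated pairs form the edge set $E$ of the *separation graph*. Let $\mathcal S_k$ be the set of users separated from $k$, and put
$$
\Delta=\max_k|\mathcal S_k|,\qquad 
\beta=\max\{|P|+|P'|:\ P,P'\neq\emptyset,\ \Gamma(P)\cap\Gamma(P')=\emptyset\}.
$$

We assume $E\ne\emptyset$, since otherwise the relays can report all inner products directly. Then $\Delta+1\le\beta\le2\Delta$, and $K-\beta$ is the vertex connectivity of the complement of the separation graph.

**Definition 2 (Covering Number).** Let
$$
\rho=\min\Big\{\sum_i\alpha_i:\ \alpha_i\ge0,\ \sum_{i\in\Gamma(k)}\alpha_i\ge1\ \text{ for all }k\Big\}. \tag{1}
$$

The *symmetric network* $(H,r,\eta)$ of [1, Theorem 3] has, for each $r$-subset of relays, $\eta$ users heard by exactly that subset. Thus $K=\eta\binom Hr$.

*2) Communication Model:* User $k$ sends $v_k\in\mathbb F_q^m$ to its relays. Relay $i$ sends the server one message $X_i\in\mathbb F_q^{T_i}$, an arbitrary function of $(v_k)_{k\in\mathcal N_i}$. The server must output $v_j^Tv_k$ for all $j,k$.

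**Definition 3 (Uplink Load).** The load of a scheme is $\sum_iT_i/m$. Let $L^*(m)$ be the least load of a zero-error scheme, and let $L^*=\lim_{m\to\infty}L^*(m)$.

Gram matrices add over blocks of coordinates, so $mL^*(m)$ is subadditive. Hence the limit exists and equals $\inf_mL^*(m)$. Broadcasting the result takes at most $K^2$ symbols, so the downlink load tends to zero.

**Example 1 (Full Recovery).** Let $r$ be the average of $|\Gamma(k)|$. If every relay must recover all IVs, then by [1, Theorems 2 and 3],
$$
L_{\rm up}\ge\frac{K(H-r)}{H-1},\qquad L_{\rm down}\ge K-\min_i|\mathcal N_i|, \tag{2}
$$
and both values are attained on symmetric networks.

*3) Two Basic Operations:* A *local form* is a sum of terms $v_j^TB_{jk}v_k$ with fixed matrices $B_{jk}$, in which $j$ and $k$ share a relay. The case $j=k$ is allowed. The server can learn the value of a local form from $H$ symbols: assign each term to a relay that hears both users, and let each relay send its subtotal.

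We write $F\equiv F'$ if $F-F'$ is a local form, entrywise for matrices. It suffices for the server to find, for each $jk\in E$, a quantity congruent to $v_j^Tv_k$. The corrections and the remaining Gram entries then cost at most
$$
c_0=H|E|+K^2 \tag{3}
$$
symbols, independently of $m$.

The second operation is aggregation, in the manner of [16].

**Lemma 1.** *Let $\mathbb K$ be an infinite field, and let $y_k\in\mathbb K^n$ be a function of $v_k$. The server can obtain $\sum_ky_k$ from at most $\rho n+H$ symbols of $\mathbb K$.*

*Proof.* Let $(\alpha_i)$ be optimal in (1). Give relay $i$ its own block $C_i$ of $\lceil\alpha_in\rceil$ columns of an $n$-row Vandermonde matrix with distinct nodes. The relays in $\Gamma(k)$ hold at least $n$ columns, so there are matrices $A_{ik}$ with $\sum_{i\in\Gamma(k)}C_iA_{ik}=I$. Relay $i$ sends $X_i=\sum_{k\in\mathcal N_i}A_{ik}y_k$. Then $\sum_iC_iX_i=\sum_ky_k$. ∎

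## III. A Motivating Example

Consider the symmetric network $(2r,r,1)$. Each user is separated only from the user with the complementary relay set. Thus $E$ is a perfect matching $\{j_ck_c:c\in[K/2]\}$. In this section the IVs are rational vectors, and we count transmitted numbers.

For any $n$, define the $2^n\times2^n$ matrices
$$
g_c=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(c-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-c)},\qquad c\in[n]. \tag{4}
$$
They are symmetric and satisfy $g_c^2=I$. For $c\ne c'$ they anticommute, and $g_cg_{c'}$ is skew-symmetric with zero diagonal. These properties hold over every field.

Take $m=2^n$ with $n\ge K/2$, and put $s_c=v_{j_c}+v_{k_c}$. Using Lemma 1, the relays deliver just two vectors,
$$
y=\sum_cs_c,\qquad y'=\sum_cg_cs_c .
$$
For each $c$, the server computes
$$
y^Tg_cy'=\sum_{c',c''}s_{c'}^Tg_cg_{c''}s_{c''}.
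$$
The terms with $c'\ne c''$ are local. Those with $c'=c''\neq c$ vanish by skew-symmetry. Therefore
$$
y^Tg_cy'\equiv s_c^Ts_c\equiv2v_{j_c}^Tv_{k_c}.
$$

The same two vectors serve all $K/2$ pairs. Since $\rho=2$, the load tends to $4$ as $n\to\infty$, for every $r$. By (2), full recovery costs more than $K/2$.

## IV. The Proposed Coded Scheme

In a general topology the separated pairs overlap, and their cross terms must be told apart. We first construct the scheme over an infinite field $\mathbb K$ and then transfer it to $\mathbb F_q$.

**Lemma 2.** *There are vectors $p_1,\dots,p_K\in\mathbb K^\beta$ such that $p_j^Tp_k=0$ for all $jk\in E$, and any $\beta$ of them are linearly independent.*

Over $\mathbb R$ this is the theorem of Lovász, Saks and Schrijver [12]. Appendix A proves it for every infinite field.

Orthogonality alone would erase the products we want. We therefore let the vectors depend on variables $x=(x_e)_{e\in E}$, so that the products reappear in the derivatives.

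**Lemma 3.** *There are polynomial vectors $a_1,\dots,a_K\in\mathbb K[x]^\beta$ such that $a_j^Ta_k=0$ for all $jk\in E$, and the $|E|\times|E|$ matrix*
$$
\Theta_{e,jk}=(\partial_ea_j)^Ta_k\qquad(e\in E,\ jk\in E,\ j<k)
$$
*has nonzero determinant in $\mathbb K[x]$.*

*Proof.* Take the vectors of Lemma 2. Since $|\mathcal S_k|<\beta$, for each $j\in\mathcal S_k$ there is $b_{kj}\in\mathbb K^\beta$ with $p_l^Tb_{kj}=\mathbb 1[l=j]$ for all $l\in\mathcal S_k$. For $k=1,\dots,K$ in turn, set
$$
a_k=p_k+\sum_{j\in\mathcal S_k,\ j>k}x_{kj}b_{kj}+\sum_{j\in\mathcal S_k,\ j<k}y_{kj}b_{kj}, \tag{5}
$$
where the rational functions $y_{kj}\in\mathbb K(x)$ solve the square linear system
$$
a_l^Ta_k=0\qquad(l\in\mathcal S_k,\ l<k).
$$
Assume inductively that each earlier $a_l$ is defined at $x=0$ and equals $p_l$ there. At $x=0$ the system has the identity as its coefficient matrix and zero as its right-hand side. It therefore has a unique solution, which is defined and vanishes at $0$. This gives $a_k(0)=p_k$ and completes the induction.

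For an edge $jk$ with $j<k$, equation (5) gives $a_j^Tp_k=x_{jk}$ identically. Hence $\Theta_{e,jk}(0)=\partial_ex_{jk}$, so $\Theta(0)=I$.

Finally, multiply all $a_k$ by a common denominator $h$. Orthogonality is preserved. Since $a_j^Ta_k=0$ on edges, the product rule shows that $\Theta$ becomes $h^2\Theta$. ∎

Let $d$ bound the degree of the $a_k$ in each variable, and let $s$ be a positive integer. Choose a grid $Z=\prod_{e\in E}Z_e$, with $Z_e\subset\mathbb K$ and $|Z_e|=s$, on which $\det\Theta$ has no zero. To see that one exists, regard the grid values as variables. The product of the values of $\det\Theta$ on the grid and the differences within each $Z_e$ is a nonzero polynomial, and $\mathbb K$ is infinite.

**Uplink Communication:** Let $m=2^Ks^{|E|}$, and split $v_k\in\mathbb K^m$ into segments $v_k(z)\in\mathbb K^{2^K}$ indexed by $z\in Z$. Take the matrices (4) with $n=K$. Let $u_k\in\mathbb K[x]^{2^K}$ be the unique polynomial vector of degree less than $s$ in each variable such that
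$$
u_k(z)=g_kv_k(z)\qquad(z\in Z).
$$
It depends linearly on $v_k$. Using Lemma 1, the relays deliver the coefficients of the $\beta\times2^K$ polynomial matrix
$$
Y=\sum_{k=1}^Ka_ku_k^T .
$$
There are at most $\beta2^K(s+d)^{|E|}$ coefficients. In the same message, the relays send the corrections counted in (3).

**Decoding:** The server knows $Y$ as a polynomial, so it also knows every $\partial_eY$. By the product rule,
$$
(\partial_eY)^TY=\sum_{j,k}\Big[\big((\partial_ea_j)^Ta_k\big)\,u_ju_k^T+(a_j^Ta_k)\,(\partial_eu_j)u_k^T\Big].
$$
Evaluate at $z\in Z$. Both $u_j(z)$ and $(\partial_eu_j)(z)$ are linear in $v_j$, so the terms in which $j,k$ share a relay are local.

For $jk\in E$, the second summand vanishes. Differentiating $a_j^Ta_k=0$ also gives $(\partial_ea_k)^Ta_j=-(\partial_ea_j)^Ta_k$. Thus
$$
\big((\partial_eY)^TY\big)(z)\equiv\sum_{jk\in E,\ j<k}\Theta_{e,jk}(z)\,U_{jk}(z),\qquad U_{jk}=u_ju_k^T-u_ku_j^T. \tag{6}
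$$
The matrix $\Theta(z)$ is invertible and does not depend on the IVs. Solving (6), the server obtains every $U_{jk}(z)$ up to local forms.

Now put $J=g_jg_k$. Since $J$ is skew-symmetric with zero diagonal,
$$
\sum_{l<l'}J_{ll'}\,\big(U_{jk}(z)\big)_{ll'}=u_j(z)^TJu_k(z)=v_j(z)^Tg_j^2g_k^2v_k(z)=v_j(z)^Tv_k(z).
$$
Summing over $z$ gives $v_j^Tv_k$ up to a single local form. That form is fixed by the design, so the relays can send its subtotals without feedback. The load is at most
$$
\rho\beta\Big(1+\frac ds\Big)^{|E|}+\frac{H+c_0}{2^Ks^{|E|}}, \tag{7}
$$
which tends to $\rho\beta$ as $s\to\infty$.

**Finite Fields:** Take $\mathbb K=\bigcup_{t\text{ odd}}\mathbb F_{q^t}$. For fixed $s$ the scheme uses finitely many constants, so it is defined over some $\mathbb F_{q^t}$ with $t$ odd. By Seroussi and Lempel [19], every extension of $\mathbb F_q$ of odd degree has a basis $(\theta_l)$ with $\operatorname{Tr}(\theta_l\theta_{l'})=\mathbb 1[l=l']$.

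Pack each group of $t$ coordinates into one element using this basis. The inner product of two IVs is the trace of the inner product of their packed versions. Packing leaves the load unchanged, and we have proved the following.

**Theorem 1.** *For every topology with $E\neq\emptyset$ and every finite field, $L^*\le\rho\beta$.*

The lower bound also covers the architecture of [1], in which the relays do the computing.

**Theorem 2.** *Let*
$$
L_{\rm lb}=\min\Big\{\sum_iR_i:\ R_i\ge0,\ \sum_{i\in\Gamma(P)}R_i\ge|P|\ \text{ for all }k\in[K],\ P\subseteq\mathcal S_k\Big\}.
$$
*Then $L^*(m)\ge L_{\rm lb}\ge\beta$ for every $m$. A scheme with error probability at most $1/8$ on independent uniform IVs has load at least $(1-1/m)L_{\rm lb}$. Both bounds also hold if the Gram matrix is required at every relay, instead of at the server, after a downlink of unlimited length.*

*Proof.* See Appendix B. ∎

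**Corollary 1.** *For every topology with $E\ne\emptyset$, we have $\beta\le L^*\le\rho\beta$. If every user reaches at least $\mu H$ relays, then $\Delta+1\le L^*\le2\Delta/\mu$.*

*Proof.* Combine Theorems 1 and 2. For the second statement, take $\alpha_i=1/(\mu H)$ in (1). ∎

On symmetric networks the bounds are closer.

**Theorem 3.** *On the symmetric network $(H,r,\eta)$ with $H\ge2r$,*
$$
\frac{\eta H}{H-r}\binom{H-r}{r}\ \le\ L^*\ \le\ \frac{\eta H}{r}\left[\binom{H-r}{r}+1\right]. \tag{8}
$$
*The ratio of these bounds tends to one when $H>2r$ and $r/H\to1/2$. For $H=2r+1$ and $\eta=1$, we have $H\le L^*\le H+4+2/r$, and hence*
$$
L^*=\log_2K+\tfrac12\log_2\log_2K+O(1).
$$

*Proof.* See Appendix B. ∎

**Remark 1 (Real Inner Products).** Suppose the entries are $b$-bit integers, the Gram matrix is taken over $\mathbb Z$, and the load is the number of transmitted bits divided by $bm$. Theorem 2 holds with the same proof.

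For achievability, use $\mathbb K=\mathbb Q$, fix $s$, and clear denominators. Each linear symbol then takes $b+O(1)$ bits and each correction takes $2b+O(1)$ bits, with constants independent of $b$. Repeating the scheme over blocks shows that Theorems 1 and 3 hold when $m\to\infty$ and then $b\to\infty$.

**Remark 2 (A Complete Iteration).** Suppose $\mathbf W=\mathbf V\mathbf M$, where $\mathbf M$ is a diagonal matrix plus a matrix of rank $C$, chosen from the Gram matrices of earlier iterations. Clustered MTL with a hard assignment to $C$ clusters has this form [5].

Along with the Gram messages, the relays deliver the $C$ required combinations of the IVs by Lemma 1. The server broadcasts these combinations and the Gram matrix. Any relay hearing user $k$ can then form the model $w_k$. As $m\to\infty$, the whole iteration has uplink load $\rho(\beta+C)$ and downlink load $C$. The user–relay loads remain $K$, as in [1].

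**Remark 3 (Coding Across Coordinates).** Suppose the relays send only $L$ scalar linear combinations of the IVs, and the server decodes linearly from their inner products and local forms. The forms $v_j^Tv_k$ with $jk\in E$ are linearly independent modulo local forms, so $\binom{L+1}2\ge|E|$. On the network $(2r+1,r,1)$ this forces $L\ge\sqrt{K(r+1)}-1$, far above the optimum.

The block length behind Theorem 1 is at least exponential in $K+|E|$. A larger load allows a nearly quadratic length.

**Theorem 4.** *For every $\varepsilon>0$ there are $c$ and $K_0$ with the following property. For every finite field, every topology with $E\neq\emptyset$, $K\ge K_0$ and $H\le K$, and every $m\ge K^{2+\varepsilon}$,*
$$
L^*(m)\le\rho\Delta^2(\log_2K)^c .
$$
*Conversely, every topology and every $m$ satisfy*
$$
L^*(m)\ge\frac K2\min\Big\{1,\frac{\lfloor K/2\rfloor}{m}\Big\}.
$$

*Proof.* See Appendix C. ∎

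The network $(2r+1,r,1)$ has $\rho\le3$ and $\Delta=r+1=O(\log K)$. Its optimal load is therefore polylogarithmic for $m\ge K^{2+\varepsilon}$. For $0<\varepsilon\le1$ and $m\le K^{2-\varepsilon}$, it is $\Omega(K^\varepsilon)$.

## V. Numerical Comparison

The table evaluates (2) and (8) for $\eta=1$. The last two columns are bounds in the limit $m\to\infty$, where the downlink load for the Gram matrix is zero.

| $(H,r)$ | $K$ | Full recovery, uplink | Full recovery, downlink | Gram uplink, lower bound | Gram uplink, achievable |
|---|---|---|---|---|---|
| $(6,3)$ | 20 | 12 | 10 | 2 | 4 |
| $(9,4)$ | 126 | 78.75 | 70 | 9 | 13.5 |
| $(11,5)$ | 462 | 277.2 | 252 | 11 | 15.4 |
| $(15,6)$ | 5005 | 3217.5 | 3003 | 140 | 212.5 |
| $(15,7)$ | 6435 | 3677.1 | 3432 | 15 | 19.3 |

## VI. Conclusion

For long models and one uplink round, the cost of computing the task relationship matrix is determined, within the covering factor $\rho$, by the number of users minus the connectivity of the graph of shared relays. On symmetric networks where [1] is optimal for full recovery, this cost can be logarithmic in $K$ and can be found to within an additive constant.

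Two questions remain open. The first is the exact constant in (8) when $r/H$ stays below $1/2$. The second is whether a load of order $\rho\beta$ is possible at polynomial dimension.

## Appendix A: Proof of Lemma 2

The argument uses irreducibility, following [12], [13]. All sets carry the Zariski topology. Since $\mathbb K$ is infinite, each $\mathbb K^n$ is irreducible, meaning that any two nonempty open subsets meet.

For $U\subseteq[K]$, let $\mathcal O(U)$ be the set of families $(p_k)_{k\in U}$ in $\mathbb K^\beta$ that are orthogonal on the edges inside $U$. Let $\mathcal G(U)$ be the open subset in which every subfamily of at most $\beta$ vectors is independent. For $j\in U$, let $\mathcal W_j(U)$ be the open subset of $\mathcal O(U)$ whose restriction to $U-j$ lies in $\mathcal G(U-j)$.

Over $\mathcal G(U-j)$, the vectors of the neighbors of $j$ are independent. The admissible $p_j$ therefore form a subspace of constant dimension $n=\beta-|\mathcal S_j\cap U|$. By Cramer's rule, the restriction map
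$$
\mathcal W_j(U)\to\mathcal G(U-j)
$$
is locally a projection $O\times\mathbb K^n\to O$. It is thus surjective and open, with irreducible fibers. If $\mathcal G(U-j)$ is irreducible, so is $\mathcal W_j(U)$: the images of two nonempty open sets meet, and the sets then meet in a fiber.

We show by induction on $|U|$ that $\mathcal G(U)$ is nonempty and irreducible. The set $\mathcal G(\emptyset)$ is a point. For $U\ne\emptyset$, the set $\mathcal G(U)$ is open in the irreducible set $\mathcal W_j(U)$, so only nonemptiness needs proof. If $|U|\le\beta$, use distinct unit vectors.

Let $|U|>\beta$, and suppose distinct users $j,k\in U$ share a relay. The images of $\mathcal G(U-j)$ and $\mathcal G(U-k)$ in $\mathcal G(U-j-k)$ are nonempty and open, so they have a common point. No constraint links $p_j$ to $p_k$. The two extensions of that point therefore combine to a point of $\mathcal W_j(U)\cap\mathcal W_k(U)$. Being irreducible open sets that meet, $\mathcal W_j(U)$ and $\mathcal W_k(U)$ have the same closure.

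By the definition of $\beta$, the graph on $U$ joining users that share a relay is connected. Hence all the $\mathcal W_j(U)$ are nonempty open subsets of one irreducible set, and they have a common point. Every subfamily of at most $\beta$ vectors omits some $j\in U$, so this point lies in $\mathcal G(U)$. Taking $U=[K]$ proves the lemma. ∎

## Appendix B: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Fix $k$ and a nonempty $P\subseteq\mathcal S_k$. Let the decoder be the server or, in the downlink version, a relay in $\Gamma(k)$. Fix all IVs outside $P\cup\{k\}$.

The messages of the relays in $\Gamma(P)$ now depend only on $v_P=(v_j)_{j\in P}$. The other relays hear no user in $P$. Consequently, if two values $v_P\ne v_P'$ give the same messages from $\Gamma(P)$, the decoder returns the same answer for them, whatever $v_k$ is.

Some $j\in P$ has $v_j\ne v_j'$, and $(v_j-v_j')^Tv_k\ne0$ for at least half of all $v_k$. The error probabilities conditioned on $v_P$ and on $v_P'$ thus sum to at least $1/2$.

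In a zero-error scheme, the messages from $\Gamma(P)$ must therefore determine $v_P$. This gives $\sum_{i\in\Gamma(P)}T_i\ge m|P|$, so the load is at least $L_{\rm lb}$.

If the error probability is at most $1/8$, fix the outside IVs so that the conditional error is at most $1/8$. By Markov's inequality, at least half of the values $v_P$ have conditional error below $1/4$. These values give distinct messages, so
$$
\sum_{i\in\Gamma(P)}T_i\ge m|P|-\log_q2\ge(m-1)|P|.
$$
The load is then at least $(1-1/m)L_{\rm lb}$.

Finally, let $P,P'$ attain $\beta$. Each is contained in $\mathcal S_k$ for any $k$ in the other, and their relay sets are disjoint. Adding their two constraints gives $L_{\rm lb}\ge\beta$. ∎

### B. Proof of Theorem 3

Every user has $|\mathcal S_k|=\Delta=\eta\binom{H-r}r$. Taking $P=\mathcal S_k$ in Theorem 2 gives $\sum_{i\notin\Gamma(k)}R_i\ge\Delta$. Averaging over $k$ gives $(1-r/H)\sum_iR_i\ge\Delta$, which is the lower bound in (8).

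Taking $\alpha_i=1/r$ shows that $\rho\le H/r$. Splitting the relays into two complementary sets gives
$$
\beta=\eta\max_{r\le a\le H-r}\left[\binom ar+\binom{H-a}r\right]=\Delta+\eta,
$$
because $a\mapsto\binom ar$ is convex. Theorem 1 now gives the upper bound.

For $H>2r$ we have $\binom{H-r}r\ge r+1$, so the ratio of the bounds is at most $\frac{H-r}r\big(1+\frac1{r+1}\big)$. If also $r/H\to1/2$, then $r\to\infty$ and the ratio tends to one.

For $H=2r+1$ and $\eta=1$, the bounds are $H$ and $H(r+2)/r=H+4+2/r$. The last claim follows from $K=\binom Hr=\Theta(2^H/\sqrt H)$. ∎

## Appendix C: Proof of Theorem 4

### A. A Local Decoding Identity

Let $p$ be the characteristic of $\mathbb F_q$, and set
$$
B=\lceil(\log_2K)^{3/\varepsilon}\rceil,\qquad N=\lceil\log_BK\rceil,\qquad\ell=N(B-1).
$$
Choose nodes $\tau_0,\dots,\tau_\ell$ and index sets $Z,Z'$ as follows.

- If $p\le\ell$, let $Q$ be the least power of $p$ above $\ell$, so that $Q\le\ell^2$. Take distinct $\tau_t\in\mathbb F_Q$ and $Z=Z'=\mathbb F_Q^{N+1}$.
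- If $p>\ell$, let $Q=p$ and $\tau_t=t$. Take the integer boxes $Z=[(N+1)\ell B]^{N+1}$ and $Z'=[(N+2)\ell B]^{N+1}$. Polynomials are evaluated at these points modulo $p$.

Let $\mathcal B=\{\tau_0,\dots,\tau_{B-1}\}$. For $h\in\mathcal B^N$, put $\tilde h=(1,h)$. In both cases $Z+\tau_t\tilde h\subseteq Z'$ and $|Z'|\le3|Z|$.

For large $K$ we have $N+1\le B^{\varepsilon/3}$ and $B^{N+1}\le KB^2$. Therefore
$$
|Z|\le\big((N+1)B\big)^{2(N+1)}\le(KB^2)^{2+2\varepsilon/3}\le K^{2+\varepsilon}.
$$

The polynomial
$$
f_h(z_0,\dots,z_N)=\prod_{i=1}^N\ \prod_{b\in\mathcal B\setminus\{h_i\}}\frac{z_i-bz_0}{h_i-b}
$$
is homogeneous of degree $\ell$. The coefficient of $\tau^\ell$ in $f_h(z+\tau\tilde h')$ is thus $f_h(\tilde h')=\mathbb 1[h=h']$. By Lagrange interpolation, this coefficient equals $\sum_t\lambda_tf_h(z+\tau_t\tilde h')$, where $\lambda_t=\prod_{t'\ne t}(\tau_t-\tau_{t'})^{-1}$.

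Let $\pi:\mathbb F_Q\to\mathbb F_p$ be $\mathbb F_p$-linear with $\pi(1)=1$, and put $\omega_{h,t}(z)=\pi(\lambda_tf_h(z))$. Then
$$
\sum_{t=0}^\ell\omega_{h,t}(z+\tau_t\tilde h')=\mathbb 1[h=h']\qquad(z\in Z). \tag{9}
$$

### B. Achievability

Two edges conflict if they meet or are joined by another edge. Each edge conflicts with at most $2\Delta(\Delta-1)$ others. Greedy coloring therefore partitions $E$ into at most $2\Delta^2$ induced matchings.

Fix one such matching. Since $B^N\ge K$, its edges can be labeled $j_hk_h$ with distinct $h\in\mathcal B^N$.

Pad the IVs with zeros to a multiple of $|Z|$, which at most doubles $m$. View each block as a function on $Z$, extended by zero. For each block and each $t\in\{0,\dots,\ell\}$, the relays deliver
$$
y_t(z)=\sum_hv_{j_h}(z-\tau_t\tilde h),\qquad y_t'(z)=\sum_hv_{k_h}(z-\tau_t\tilde h)\qquad(z\in Z').
$$
The matching is induced, so products belonging to different labels are local. Hence, by (9),
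$$
\sum_t\sum_{z\in Z'}\omega_{h,t}(z)y_t(z)y_t'(z)
\equiv\sum_{h'}\sum_{z\in Z}v_{j_{h'}}(z)v_{k_{h'}}(z)\sum_t\omega_{h,t}(z+\tau_t\tilde h')
=\sum_{z\in Z}v_{j_h}(z)v_{k_h}(z).
$$
Summing over blocks gives $v_{j_h}^Tv_{k_h}$ up to one local form.

Lovász's bound on integral versus fractional covers [20] gives a set of at most $\rho(1+\ln K)$ relays that together hear all users. Assign each user to one of them, and let these relays send their partial sums of $y_t$ and $y_t'$.

Each matching needs $2(\ell+1)$ vectors, each of length at most $6m$. The total load is at most
$$
24\rho\Delta^2(\ell+1)(1+\ln K)+c_0/m .
$$
Since $H\le K$ and $|E|\le K\Delta/2$, we have $c_0/m\le1+\Delta$. Also $\ell$ is polylogarithmic in $K$, which proves the upper bound.

### C. Converse

Let $n=\min\{m,\lfloor K/2\rfloor\}$, and set $v_1,\dots,v_n$ equal to the first $n$ unit vectors. The first $n$ coordinates of each of the other $K-n\ge K/2$ IVs then appear in the Gram matrix. There are at least $q^{nK/2}$ possible outputs, so $\sum_iT_i\ge nK/2$. ∎

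## References

[1] H. Hu, S. Li, M. Cheng, and Y. Wu, "Coded distributed computing for hierarchical multi-task learning," arXiv:2212.08236, 2022.

[2] M. Cheng, Y. Wang, L. Zhang, and Y. Wu, "A novel coded computing approach for distributed multi-task learning," arXiv:2507.18025, 2025.

[3] V. Smith, C.-K. Chiang, M. Sanjabi, and A. Talwalkar, "Federated multi-task learning," in *Proc. NeurIPS*, 2017.

[4] Y. Zhang and D.-Y. Yeung, "A convex formulation for learning task relationships in multi-task learning," in *Proc. UAI*, 2010.

[5] L. Jacob, J.-P. Vert, and F. Bach, "Clustered multi-task learning: A convex formulation," in *Proc. NeurIPS*, 2008.

[6] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[7] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

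[8] D. Malak, "Distributed structured matrix multiplication," arXiv:2405.02904, 2024.

[9] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[10] F. N. Afrati, A. Das Sarma, S. Salihoglu, and J. D. Ullman, "Upper and lower bounds on the cost of a map-reduce computation," *Proc. VLDB Endow.*, vol. 6, no. 4, 2013.

[11] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, vol. 33, no. 1, 2003.

[12] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, pp. 439–454, 1989; correction, vol. 313, pp. 101–105, 2000.

[13] S. J. Gortler and L. Theran, "Proving the existence of a GOR without probability," arXiv:2310.11565, 2023.

[14] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

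[15] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019.

[16] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

[17] V. Tarokh, H. Jafarkhani, and A. R. Calderbank, "Space-time block codes from orthogonal designs," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

[18] S. Yekhanin, "Locally decodable codes," *Found. Trends Theor. Comput. Sci.*, vol. 6, no. 3, 2012.

[19] G. Seroussi and A. Lempel, "Factorization of symmetric matrices and trace-orthogonal bases in finite fields," *SIAM J. Comput.*, vol. 9, no. 4, 1980.

[20] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, pp. 383–390, 1975.
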